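# Distributed Fractional Ensemble Clustering on Trees: Worst-Case Optimal Communication for Large Datasets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ensemble clustering merges several clusterings of the same $N$ objects into one. In its distributed version, each of the $m$ nodes of a tree of height $h$ stores a clustering with $k$ clusters, and the root must output a solution in which fractional memberships are allowed. Ding, Su and Xu achieved a ratio close to 6 with $O(kNm\log m)$ bits for large $N$. We show that, with shared randomness, any centralized $\alpha$-approximation yields a distributed $(1+\epsilon)\alpha$-approximation using $O(hN\log k/\epsilon)$ bits, provided that $N$ exceeds a polynomial in $k$, $1/\epsilon$ and $\log m$. The ratio is thus $1+\epsilon$ if local computation is unrestricted, and also in polynomial time for fixed $k$ and $\epsilon$. For such $N$ and all sufficiently small $\epsilon$, a refined form of our bound is optimal up to an absolute constant, in the worst case over trees of given size and height. On each individual tree, our leading term is optimal up to a factor $O(\log^2(1/\epsilon))$ and a constant rescaling of $\epsilon$. The lower bounds hold for randomized interactive protocols in which silence and timing carry no information.

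**CCS Concepts:** Networks → Network algorithms; Theory of computation → Communication complexity

**Keywords:** Ensemble Clustering; Sensor Networks; Communication Complexity; Sampling; Lower Bounds

## 1. INTRODUCTION

Different observers rarely cluster a dataset in the same way. *Ensemble clustering* looks for one solution that is close to all of their clusterings, so that no single observer's mistakes dominate the result.

Ding, Su and Xu [7] introduced *distributed ensemble clustering* for networked sensing systems. There, $m$ sensors observe the same $N$ objects, and each divides them into $k$ clusters. The sensors communicate over a spanning tree, whose root must produce the combined solution. Transmission consumes much of a sensor's energy, so an algorithm is judged by the number of bits it sends as well as by its approximation ratio.

The algorithm of [7] represents a clustering by $k$ points in $\mathbb R^N$, allows fractional memberships, and matches the clusters after a random projection. Its final guarantee [7, Theorem 4] is a ratio of $6(\frac{1+\epsilon}{1-\epsilon})^2$ with $O(kNm\log m)$ bits, plus a term that is only logarithmic in $N$. This leaves two questions: how much accuracy must be lost by distributing the input, and how many bits are needed?

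**Related work.** Better ratios are known in the centralized setting. The best input clustering is a 2-approximation, by a folklore argument. For fixed $k$, approximation schemes follow from the sampling lemma of Inaba, Katoh and Imai [11] and from the chromatic clustering algorithm of Ding and Xu [8]. Qin, Li and Ding [14] give sampling algorithms for soft ensembles. Ding and Liu [6] construct a core-set of $\tilde O(k/\epsilon^4)$ input clusterings. Forwarding it to the root of a tree of height $h$ would cost $\tilde O(hNk/\epsilon^4)$ bits.

We know of no earlier communication lower bound for this problem. The closest ones concern averaging. Davies *et al.* [5] give tight bounds per machine for real vectors, with error relative to the distance between the inputs. Su and El Gamal [15] and Yang, Grover and Kar [16] study independent Gaussian inputs on trees. Those problems have no unknown matchings. In distributed $k$-means [4], the sites hold different points, whereas here they hold different clusterings of the same objects.

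**Our contributions.** Let $\varphi(x)=\log\binom{x+k-1}{k-1}$ for integers $x\ge0$, interpolated linearly in between. All results concern the fractional objective of [7], in the model of Section 2.1.

**(1).** Any centralized $\alpha$-approximation gives a distributed $(1+\epsilon)\alpha$-approximation, with success probability $1-\eta$, that sends

$$O\Big(Nm\,\varphi\Big(\frac{h}{\lceil\epsilon m\rceil}\Big)\Big)+h\cdot\mathrm{poly}\Big(k,\frac1\epsilon,\log\frac{mN}\eta\Big) \tag{1}$$

bits (Theorem 2). The first term is $O(hN\log k/\epsilon)$, and it is $O(kNm\log(h+1))$ however small $\epsilon$ is. For fixed $\epsilon$, it improves the leading term of [7] by a factor of order $\frac{km\log m}{h\log k}$.

**(2).** For $\epsilon$ below an absolute constant and $N=\Omega(k\log(km))$, the first term of (1) is necessary for ratio $1+\epsilon$ on some tree with $m$ nodes and height $h$ (Theorem 3). For large $N$, this determines the worst-case communication complexity in all five parameters.

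**(3).** The leading term of our algorithm adapts to the tree. Under the same condition on $N$, it is optimal on *every* tree, up to a factor $O(\log^2(1/\epsilon))$ and a constant rescaling of $\epsilon$ (Theorem 4).

We do not claim a new centralized ratio. Our results show that any centralized ratio can be kept, up to a factor $1+\epsilon$, at the cost (1).

## 2. PRELIMINARIES

Throughout, $k,m\ge2$ and $\log$ is binary. Following [7], a *clustering* is a $k\times N$ boolean matrix with exactly one 1 in each column. Its rows are the indicator vectors of the clusters, which may be empty. The squared distance between two such rows is the size of the symmetric difference of the clusters. We write $\|\cdot\|$ for the Frobenius norm, and $\pi T$ for the matrix $T$ with its rows permuted by $\pi$.

**Definition 1 (Clustering Difference).** For real $k\times N$ matrices, let $\Delta(T,T')=\min_\pi\|T-\pi T'\|^2$ and $d(T,T')=\sqrt{\Delta(T,T')}$.

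The Hungarian algorithm computes $\Delta$. Row permutations form a group of isometries, so $d$ satisfies the triangle inequality.

**Definition 2 (Ensemble Clustering).** Given clusterings $X_1,\dots,X_m$, let

$$F(T)=\frac1m\sum_{j=1}^m\Delta(T,X_j),\qquad \mathrm{OPT}=\min_{T\in\mathbb R^{k\times N}}F(T).$$

A matrix $T$ is an *$\alpha$-approximation* if $F(T)\le\alpha\,\mathrm{OPT}$.

**Remark 1.** This is the relaxation that the algorithm of [7] solves. Our outputs are averages of clusterings, so each column is a probability distribution over the clusters. Our lower bounds allow any real output.

### 2.1 The Distributed Setting

Node $j$ of a rooted tree $\mathbb H$ of height $h$ stores $X_j$. For an edge $e$, let $V_e$ be the set of nodes below $e$. The tree is known and, as in [7], the nodes share random bits.

**Definition 3 (Communication Complexity).** In a *protocol*, one node is active at a time, starting with the root. The active node chooses a neighbor and sends it a self-delimiting message, after which that neighbor becomes active. A node's actions depend only on its input, the random bits and the messages it has seen. The root ends the protocol by producing the output. The *cost* is the worst-case total number of bits sent over all edges.

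This model permits arbitrary interaction but excludes signaling by silence or timing.

**Main challenges.** The root must decide which clusters correspond to each other before the nodes can add them up, and it must do so without receiving their clusterings. The error is also relative to OPT, which may be tiny and may come from a few objects or a few unusual nodes. For the lower bounds, the difficulty is that the root needs only an approximate average, and only up to a permutation of its rows.

## 3. A COST MEASURE FOR THE NETWORK

We use four standard facts. Part (c) is the sampling lemma of [11], and the bound on the mean in (d) appears in [8].

**Lemma 1.** *Let $x_1,\dots,x_n$ be points with mean $\mu$ and variance $v=\frac1n\sum_i\|x_i-\mu\|^2$.*

*(a) For every $t$, $\frac1n\sum_i\|x_i-t\|^2=v+\|t-\mu\|^2$.*

*(b) $v=\frac1{2n^2}\sum_{i,j}\|x_i-x_j\|^2$.*

*(c) The mean of $r$ independent uniform samples has expected squared distance $v/r$ from $\mu$.*

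*(d) Any $n'$ of the points have variance at most $vn/n'$, and their mean $\mu'$ satisfies $\|\mu'-\mu\|^2\le v(n-n')/n'$.*

*Proof.* Parts (a)–(c) follow by expanding squares, and (a) gives the first claim of (d). For the second, write $\mu'-\mu=\sum_i c_i(x_i-\mu)$, where $c_i=1/n'-1/n$ for the chosen points and $c_i=-1/n$ otherwise. Then $\sum_i c_i^2=1/n'-1/n$, and Cauchy–Schwarz applies. □

**Alignments.** An *alignment* chooses a permutation $\pi_j$ for every node. Its mean $\mu$ and variance $v$ are those of the points $\pi_jX_j$. By Lemma 1(a),

$$F(T)\le v+\|T-\mu\|^2, \tag{2}$$

with equality when every $\pi_j$ is an optimal matching to $T$. Hence OPT is the least variance of an alignment.

**Histograms.** In a sum of $x$ clusterings, each column is a *histogram of size $x$*: a vector of $k$ non-negative integers with sum $x$. There are $2^{\varphi(x)}$ such histograms. The increments $\varphi(x+1)-\varphi(x)=\log\frac{x+k}{x+1}$ are positive and decreasing, so $\varphi$ is increasing and concave. In particular, for real $x\geq 0$,

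$$\varphi(cx)\le c\,\varphi(x)\quad(c\ge1),\qquad \varphi(x)\le x\log k, \tag{3}$$

and the second bound is an equality for $x\le1$. For integers $x$, we also have $\varphi(x)\le(k-1)\log(x+1)$.

**Definition 4 (Network Cost).** For an integer $1\le b\le m$, let

$$\Lambda(b)=\min_{W}\sum_{e}\varphi\Big(\frac{|V_e\cap W|}{b}\Big),$$

where $W$ ranges over the sets of more than $m-b$ nodes.

Informally, we ignore fewer than $b$ nodes, sample one in $b$ of the rest, and pay for one histogram on each edge. A best $W$ depends only on the tree, $k$ and $b$. Dynamic programming over subtrees and numbers of ignored nodes finds it in polynomial time. Rounding the values of $\varphi$ affects only constants.

Since $\sum_e|V_e|$ is the sum of the node depths, concavity gives

$$\Lambda(b)\le m\,\varphi(h/b). \tag{4}$$

## 4. THE ALGORITHM

Fix $0<\epsilon\le1/4$ and $0<\eta<1/2$, and let $b=\lceil\epsilon m\rceil$. In this section, "w.h.p." means with probability $1-O(\eta)$.

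We use the following form of the Johnson–Lindenstrauss lemma [1]. For any $M$ fixed vectors, a scaled random sign matrix with $O(\epsilon^{-2}\log(M/\eta))$ rows preserves all their squared norms within a factor $1\pm\epsilon$, w.h.p. The *sketch* of a clustering is the image of its $k$ rows. As in [7], sketches are linear, and sending one takes $O(k\epsilon^{-2}\log(M/\eta)\log(2N))$ bits per edge.

### 4.1 The Basic Algorithm

Suppose first that the root has chosen a few nodes and a permutation for each. Call the mean $Y$ of their permuted clusterings the *reference*. The matrix $Y$ is never transmitted. Sections 4.2 and 4.3 show how to choose it.

**Key observation:** A sketch of $Y$ defines an alignment of *all* the nodes, even though the root evaluates it at only a few. Once an alignment is fixed, (2) reduces the task to estimating a mean, and $O(1/\epsilon)$ clusterings suffice for that.

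Let $W$ attain $\Lambda(b)$. If $b\ge2$, a *sample* $S$ is a multiset of $r=\lceil|W|/b\rceil$ independent uniform nodes of $W$. If $b=1$, the sample is the set of all nodes. Let $n_e$ be the number of members of $S$ in $V_e$, and put

$$c(S)=\sum_e\varphi(n_e),\qquad T_S=\frac1{|S|}\sum_{j\in S}\pi_jX_j.$$

**Lemma 2.** *For a fixed alignment with mean $\mu$ and variance $v$, we have $|S|\le2/\epsilon$, $\mathbb E\,c(S)\le2\Lambda(b)$ and $\mathbb E\|T_S-\mu\|^2\le5\epsilon v$.*

*Proof.* If $b=1$, then $m\le1/\epsilon$, $c(S)=\Lambda(1)$ and $T_S=\mu$.

Otherwise $b<2\epsilon m\le m/2$ and $|W|>(1-\epsilon)m\ge3m/4$. Thus $r\le2|W|/b\le2/\epsilon$ and $\mathbb E\,n_e\le2|V_e\cap W|/b$. Jensen's inequality and (3) give the bound on $c(S)$. By Lemma 1(c) and (d),

$$\mathbb E\|T_S-\mu\|^2\le\frac{mv}{|W|\,r}+\frac{m-|W|}{|W|}\,v\le\Big(\frac{32}9+\frac43\Big)\epsilon v\le5\epsilon v.\qquad\square$$

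> **Algorithm 1: Basic Algorithm**
>
> **Input:** a reference $Y$, and the parameters $\epsilon,\eta$.
>
> 1. Draw a new sketch matrix. The root computes the sketch of $Y$ from those of its nodes. For every node $j$, define $\pi_j$ as an optimal matching from the sketch of $X_j$ to that of $Y$, with ties broken by a fixed rule.
> 2. The root draws an odd number $\Theta(\log(1/\eta))$ of independent samples. It collects the sketches of the sampled nodes and computes their $\pi_j$.
> 3. With another new sketch matrix, it estimates $\|T_S-T_{S'}\|$ for all pairs of samples. Among those with $c(S)\le16\Lambda(b)$, it picks an $S$ whose median estimated distance to all the samples is least. If there is none, it reports failure.
> 4. The root sends the nodes of $S$ their permutations and multiplicities. Their permuted clusterings are added along the tree, with each column encoded as a histogram. The root outputs $T_S$.

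Step 3 is the usual median selection in a metric space [10]. Aggregation by histograms is also classical [9].

In Step 1, w.h.p. the sketch preserves all $k^2m$ distances between a row of $Y$ and an input cluster. The alignment then has variance $v\le\frac{1+\epsilon}{1-\epsilon}F(Y)$. It is independent of the samples.

Let $\rho=\sqrt{40\epsilon v}$. Call $S$ *good* if $c(S)\le16\Lambda(b)$ and $\|T_S-\mu\|\le\rho$. By Lemma 2 and Markov's inequality, a sample is good with probability at least $3/4$. So w.h.p. more than half of the samples are good, and all estimates in Step 3 are correct within a factor 2.

A good sample then has median estimate at most $4\rho$, and hence so does the chosen $S$. More than half of the sample means therefore lie within $8\rho$ of $T_S$, and one of them is good. Thus $\|T_S-\mu\|\le9\rho$, and (2) gives $F(T_S)\le(1+O(\epsilon))v$.

In Step 4, only edges with $n_e\ge1$ carry histograms. Each carries $N\lceil\varphi(n_e)\rceil\le2N\varphi(n_e)$ bits, for a total of at most $32N\Lambda(b)$. All other messages are sketches, permutations, counts or addresses, and each travels at most $h$ edges. We have proved the following.

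**Theorem 1.** *If the reference $Y$ is formed from at most $R$ nodes, Algorithm 1 w.h.p. outputs $T$ with $F(T)\le(1+O(\epsilon))F(Y)$. Its cost is $O(N\Lambda(b))+h\cdot\mathrm{poly}(R,k,1/\epsilon,\log(mN/\eta))$.*

### 4.2 Reducing the Number of Nodes

We choose the reference from a small committee. The core-set of [6] uses a matching cost from every input. To avoid contacting every node, we sample uniformly and discard outliers.

The root draws $R=\Theta(\epsilon^{-6}(k\log k+\log(m/\eta)))$ independent uniform nodes, treating repetitions as distinct members, and collects their sketches. W.h.p. these preserve all distances between the members' clusters. They then give estimates of all $d(X_i,X_j)$ within a factor 2.

Let $R'=R-\lfloor2\epsilon^2R\rfloor\ge7R/8$. For each member, consider the $R'$ members nearest to it under these estimates. The *committee* $K$ is such a set of least estimated radius. Write $F_K$ and $\mathrm{OPT}_K$ for the objective and optimum of the instance $K$.

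**Lemma 3.** *W.h.p. the following holds for all $\beta\ge1$. If an alignment of $K$ has variance at most $\beta\,\mathrm{OPT}_K$, then its mean $Y$ satisfies $F(Y)\le(1+O(\epsilon))\beta\,\mathrm{OPT}$.*

*Proof.* Let $T^*$ be optimal for $F$, and put $\sigma^2=\mathrm{OPT}$ and $\rho_j=d(T^*,X_j)$. If $\sigma=0$, all inputs agree up to permutation and the claim is immediate. Assume $\sigma>0$. Below, $\mathbb E$ averages over all $m$ nodes.

Let $\mathcal M$ be the set of means of $\lceil\epsilon^{-2}\rceil$ row-permuted inputs, with repetition allowed. Then $\log|\mathcal M|=O(\epsilon^{-2}(k\log k+\log m))$. For $T\in\mathcal M$, put $\delta=d(T,T^*)$ and $g(j)=\Delta(T,X_j)-\rho_j^2$. The triangle inequality gives

$$|g(j)|\le\delta^2+2\delta\rho_j. \tag{5}$$

Let $B=17\sigma/\epsilon$, and let $I$ be the set of members with $\rho_j\le B$. At most an $\epsilon^2$ fraction of all nodes have $\rho_j>\sigma/\epsilon$. When $\rho_j\le B$, we have $|g(j)|\le18(\delta^2+\sigma^2)/\epsilon$. By Hoeffding's inequality and a union bound, w.h.p.:

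1. at most $2\epsilon^2R$ members have $\rho_j>\sigma/\epsilon$;
2. $\frac1R\sum_{j\in I}\rho_j^2\le(1+\epsilon)\sigma^2$;
3. $\big|\frac1R\sum_{j\in I}g(j)-\mathbb E[g\,\mathbf 1_{\rho\le B}]\big|\le\epsilon(\delta^2+\sigma^2)$ for every $T\in\mathcal M$.

By item 1, some $R'$ members are pairwise within distance $2\sigma/\epsilon$. So $K$ has estimated radius at most $4\sigma/\epsilon$ and true diameter at most $16\sigma/\epsilon$. It also contains a member with $\rho_j\le\sigma/\epsilon$. Hence $K\subseteq I$ and $|I\setminus K|\le2\epsilon^2R$.

From (5), Cauchy–Schwarz and item 2,

$$\mathbb E[|g|\,\mathbf 1_{\rho>B}]\le\epsilon^2\delta^2+2\epsilon\delta\sigma,\qquad\frac1R\sum_{j\in I\setminus K}|g(j)|\le2\epsilon^2\delta^2+4\epsilon\delta\sigma.$$

Together with item 3, these show that every $T\in\mathcal M$ satisfies

$$F(T)-\sigma^2\le\frac{R'}R\big(F_K(T)-F_K(T^*)\big)+O(\epsilon)(\delta^2+\sigma^2). \tag{6}$$

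Item 2 also gives $\frac{R'}RF_K(T^*)\le(1+\epsilon)\sigma^2$, and so $F_K(T^*)\le2\sigma^2$.

Now take an alignment of $K$ with mean $Y$ and variance $v\le\beta\,\mathrm{OPT}_K\le\beta F_K(T^*)$. By Lemma 1(c), some $T\in\mathcal M$ has $\|T-Y\|^2\le\epsilon^2v$. By (2), $F_K(T)\le(1+\epsilon^2)\beta F_K(T^*)$. Also $\delta^2\le2F_K(T)+2F_K(T^*)=O(\beta\sigma^2)$. Substituting in (6),

$$F(T)\le\sigma^2+\big((1+\epsilon^2)\beta-1\big)(1+\epsilon)\sigma^2+O(\epsilon\beta\sigma^2)=(1+O(\epsilon))\beta\sigma^2.$$

Finally, Minkowski's inequality gives $\sqrt{F(Y)}\le\sqrt{F(T)}+\|T-Y\|\le\sqrt{F(T)}+\epsilon\sqrt{2\beta}\,\sigma$. □

### 4.3 Reducing the Number of Objects

It remains to align the committee. A random projection of a clustering is not a clustering, so an algorithm designed for clusterings need not work on sketches. We therefore build a smaller instance of the same problem, by importance sampling in the spirit of [12].

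**Lemma 4.** *With $h\cdot\mathrm{poly}(k,1/\epsilon,\log(mN/\eta))$ bits, the root can obtain clusterings $(X'_j)_{j\in K}$ of polynomially many objects with the following property. W.h.p., the variance of every alignment on $(X'_j)$ is within a factor $1\pm\epsilon$ of its variance on $(X_j)_{j\in K}$.*

*Proof.* Consider the at most $(kR)^2$ symmetric differences $D$ of two clusters held in $K$. By Lemma 1(b), it suffices to preserve every $|D|$. The sketches identify the empty ones, which we ignore, and give estimates $\tilde n_D\in[|D|/2,2|D|]$ of the others.

Let $s=\Theta(\epsilon^{-2}\log(kR/\eta))$. Let $w_D$ be the largest power of two not exceeding $\max\{1,\tilde n_D/s\}$. Since $k\ge2$, every object $a$ lies in some $D$; put $w_a=\min_{D\ni a}w_D$. Draw shared independent uniform numbers $u_a\in[0,1]$. The new instance has $w_a$ copies of $a$ if $u_a\le1/w_a$, and none otherwise.

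If $w_D=1$, the size of $D$ is unchanged. Otherwise its new size has expectation $|D|$ and is a sum of independent terms in $[0,2|D|/s]$. By Chernoff's bound, w.h.p. all sizes are preserved within $1\pm\epsilon$.

The retained objects form the union of the sets $D'=\{a\in D:u_a\le1/w_D\}$. Each has expected size at most $4s$, so w.h.p. all have size at most $8s$. To recover them, we use BCH codes [13]: there is a linear map from $\mathbb F_2^N$ to $O(s\log(2N))$ bits from which any vector of weight at most $8s$ can be decoded in polynomial time.

The root sends $w_D$ to the owners of the two clusters defining $D$. Each restricts its cluster to $\{a:u_a\le1/w_D\}$ and returns the image of the indicator vector. The sum of the two images is the image of $D'$, which the root decodes. If decoding does not yield at most $8s$ objects, it reports failure. Finally, it asks every member of $K$ for the labels of the at most $8s(kR)^2$ retained objects. These labels also determine the weights $w_a$. □

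The root now runs a centralized $\alpha$-approximation algorithm on $(X'_j)$ and matches each $X'_j$ optimally to its output. By Lemmas 1(a) and 4, the resulting alignment of $K$ has true variance at most $\frac{1+\epsilon}{1-\epsilon}\alpha\,\mathrm{OPT}_K$. We use its mean as the reference in Algorithm 1. Lemma 3 and Theorem 1, with $\eta$ divided by a constant, give our main upper bound.

**Theorem 2.** *Let ALG be a centralized $\alpha$-approximation algorithm for Definition 2, and let $0<\epsilon\le1/4$ and $0<\eta<1/2$. On every tree, there is a protocol that outputs a $(1+O(\epsilon))\alpha$-approximation with probability at least $1-\eta$, at cost*

$$O\big(N\Lambda(\lceil\epsilon m\rceil)\big)+h\cdot\mathrm{poly}\big(k,1/\epsilon,\log(mN/\eta)\big).$$

*Its local computation takes polynomial time, apart from one call to ALG on an instance of polynomial size. In particular, the ratio $(1+\epsilon)\alpha$ is achievable at cost (1).*

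The last sentence follows by dividing $\epsilon$ by a constant and applying (3) and (4). If ALG is randomized, its failure probability is added to $\eta$.

**Remark 2.** Exhaustive search over alignments gives $\alpha=1$. By (2) and Lemma 1(c), the best mean of $t$ row-permuted inputs gives $\alpha=1+1/t$. So our protocol has ratio $2+\epsilon$ in polynomial time for all $k$, and ratio $1+\epsilon$ in polynomial time for fixed $k$ and $\epsilon$. Any better centralized algorithm can be substituted with no change to the communication bound.

## 5. LOWER BOUNDS

In this section, local computation is unrestricted. A protocol *has ratio $\alpha$* if, on every input, it outputs an $\alpha$-approximation with probability at least $0.9$. We set $c_0=2^{-18}$ and assume $N\ge C_0k\log(km)$ for a sufficiently large absolute constant $C_0$.

**Arms.** An *arm* is a set of non-root nodes that contains all descendants of its members. It need not be connected. The *level* of a member is the number of nodes of the arm on its path to the root. An *$(n,\ell,s)$-system* consists of $n$ disjoint arms, each with at least $s$ nodes of level at least $\ell$.

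**Lemma 5.** *Let $n,\ell,x,b$ be positive integers. If $\mathbb H$ has an $(n,\ell,xb)$-system, then every protocol with ratio $1+c_0b/m$ has cost $\Omega(n\ell N\varphi(x))$.*

The proof uses two standard tools: summing over disjoint cuts [3], and the independence of inputs conditioned on a transcript [2]. It also needs two lemmas. The first shows that, on suitable inputs, every good solution is close to the ordinary mean.

Let $q=\lfloor N/(5k)\rfloor$. Call $N'=kq$ of the objects *free*. Divide the others into $k$ *anchor groups*, each of size between $4q$ and $5q$. A clustering is *regular* if, for every $l$, cluster $l$ contains anchor group $l$ and at most $2q$ free objects.

**Lemma 6.** *(a) If $\mu$ and $\mu'$ are means of regular clusterings, then $d(\mu,\mu')=\|\mu-\mu'\|$.*

*(b) If $X_1,\dots,X_m$ are regular, with mean $\mu$ and variance $v$, then $\mathrm{OPT}=v$ and $\Delta(T,\mu)\le8(F(T)-v)$ for every $T$.*

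*Proof.* Let $X,X'$ be regular. Clusters with the same index share at least $4q$ objects, and clusters with different indices share at most $2q$. So if $\pi$ moves $f$ indices,

$$\langle X,\pi X'\rangle\le\langle X,X'\rangle-2qf. \tag{7}$$

Part (a) follows by bilinearity.

For (b), match every $X_j$ optimally to $T$ by $\pi_j$. Let $\tilde\mu$ and $\tilde v$ be the mean and variance of this alignment, so that $F(T)=\tilde v+\|T-\tilde\mu\|^2$. Let $f_{ij}$ be the number of indices moved by $\pi_i^{-1}\pi_j$, and let $\bar f$ be its average over all $m^2$ pairs. By (7) and Lemma 1(b), $\tilde v\ge v+2q\bar f$.

Choose $i$ with $\frac1m\sum_jf_{ij}\le\bar f$. Every cluster has at most $7q$ objects, so $\|\pi_jX_j-\pi_iX_j\|^2\le14qf_{ij}$. By convexity, $\|\tilde\mu-\pi_i\mu\|^2\le14q\bar f\le7(\tilde v-v)$. Cauchy–Schwarz now gives

$$\Delta(T,\mu)\le\Big(\|T-\tilde\mu\|+\sqrt{7(\tilde v-v)}\Big)^2\le8(F(T)-v).$$

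In particular $F(T)\ge v$ for all $T$, while $F(\mu)\le v$. □

The second lemma is a counting bound, proved in the Appendix.

**Lemma 7.** *Among all sequences of $M$ histograms of size $x\ge1$, at most $2^{\frac34M\varphi(x)}$ lie within squared distance $Mx/320$ of any given one.*

*Proof (of Lemma 5).* **The input.** In each arm, choose $x$ disjoint *blocks* of $b$ nodes of level at least $\ell$. Nodes in the same block receive the same clustering. All other nodes receive a fixed regular clustering $X_0$. Every node puts anchor group $l$ in cluster $l$.

Independently for each arm and each free object, draw a uniform histogram of size $x$. Deal its $x$ labels to the arm's blocks in uniformly random order. Let $Z_i$ be the $k\times N'$ matrix of histograms of arm $i$, and let $Z=(Z_1,\dots,Z_n)$.

Within a block, the labels of the free objects are independent and uniform. By Chernoff's bound, all inputs are regular except with probability $kme^{-q/3}\le0.01$. Comparing the inputs with $X_0$ shows that their variance is always at most $v_{\max}=2N'nxb/m$.

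Consider a protocol of cost $\Gamma$ and ratio $1+\epsilon'$, where $\epsilon'=c_0b/m$. Call an input *successful* if it is regular and the output is a $(1+\epsilon')$-approximation. Fix the random bits so that the input is successful with probability at least $0.89$.

**One cut.** For $1\le t\le\ell$, let $E_t$ be the set of edges joining nodes of level $t$ to their parents. These sets are disjoint, so some $E_t$ carries at most $\Gamma/\ell$ bits in expectation. Let $\Pi$ be the transcript on this $E_t$.

All nodes above $E_t$ hold $X_0$. Hence the earlier part of $\Pi$ determines the next downward message, its edge, and whether the protocol ends. Each upward message returns on the edge just used. The concatenated messages are therefore a prefix-free encoding of $\Pi$, so its entropy is at most $\Gamma/\ell$. Also, $\Pi$ determines the output.

A possible transcript occurs exactly when every subtree below $E_t$ gives the replies recorded in it. Each such subtree lies in one arm. Hence the inputs of the arms remain independent given $\Pi$.

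**A second input.** Draw a second input from the same conditional distribution, independently given $\Pi$. Let $Z'$ be its histograms, and put $G_i=Z_i-Z'_i$. By Jensen's inequality, both inputs are successful with probability at least $0.89^2>0.79$.

The two inputs have the same output, and their means differ by $\frac bm\sum_iG_i$ on the free columns. When both are successful, Lemma 6 and the triangle inequality give

$$\Big\|\sum_iG_i\Big\|^2\le32\,\epsilon'v_{\max}\Big(\frac mb\Big)^2\le64c_0\,nN'x. \tag{8}$$

We next rule out cancellation between arms. Given $\Pi$, the $G_i$ are independent and symmetric. Multiplying them by independent random signs $\xi_i$ therefore preserves their joint distribution. For fixed $G_i$, the variable $Q=\|\sum_i\xi_iG_i\|^2$ satisfies

$$\mathbb EQ=\sum_i\|G_i\|^2,\qquad\mathbb EQ^2=(\mathbb EQ)^2+2\sum_{i\ne j}\langle G_i,G_j\rangle^2\le3(\mathbb EQ)^2.$$

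By the Paley–Zygmund inequality, $Q\ge\mathbb EQ/10$ with probability at least $0.27$. Since (8) fails with probability at most $0.21$,

$$\Pr\Big[\sum_i\|G_i\|^2>640c_0\,nN'x\Big]\le\frac{0.21}{0.27}<\frac45.$$

Thus $\|Z-Z'\|^2\le nN'x/320$ with probability at least $1/5$.

**Information.** Put $M=nN'$. The variable $Z$ is uniform on $2^{M\varphi(x)}$ values. Condition on whether the last event occurs, as in Fano's inequality. By Lemma 7, the entropy of $Z$ given $Z'$ is at most $1+(\frac15\cdot\frac34+\frac45)M\varphi(x)$. Since $Z$ and $Z'$ are independent given $\Pi$,

$$\Gamma/\ell\ge I(Z;\Pi)\ge I(Z;Z')\ge M\varphi(x)/20-1.$$

The assumption on $N$ gives $N'\ge\max\{N/10,40\}$, and the lemma follows. □

We first apply Lemma 5 to a tree made of equal paths.

**Theorem 3.** *Let $1\le h<m$, $0<\epsilon\le c_0/10$ and $N\ge C_0k\log(km)$. On some tree with $m$ nodes and height $h$, every protocol with ratio $1+\epsilon$ has cost $\Omega(Nm\,\varphi(h/\lceil\epsilon m\rceil))$. Consequently, when $N$ exceeds a suitable polynomial in $k$, $1/\epsilon$ and $\log m$, the worst-case communication complexity over such trees is*

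$$\Theta\Big(Nm\,\varphi\Big(\frac h{\lceil\epsilon m\rceil}\Big)\Big).$$

*Proof.* Attach $n=\lfloor(m-1)/h\rfloor$ paths of $h$ nodes to the root, and attach the remaining nodes to the root as leaves. Then $nh\ge m/2$. Let $\ell=\lceil h/2\rceil$ and $b=\lceil\epsilon m/c_0\rceil\le\lceil m/10\rceil$. Each path has $g=h-\ell+1>h/2$ nodes of level at least $\ell$. So $ng>m/4$, and hence $ng\ge b$.

If $g\ge b$, use the paths as arms, with $x=\lfloor g/b\rfloor\ge h/(4b)$. If $g<b$, form arms of $\lceil b/g\rceil\le n$ paths each, and take $x=1$. There are then at least $ng/(4b)\ge m/(16b)$ arms. In both cases, Lemma 5 and (3) give cost $\Omega(Nm\,\varphi(h/b))$. Since $b\le\lceil\epsilon m\rceil/c_0$, the lower bound follows from (3).

The upper bound is Theorem 2 with $\alpha=1$. Its additive term is dominated for the stated $N$, because $m\,\varphi(h/\lceil\epsilon m\rceil)\ge m\,\varphi(h/m)=h\log k$. □

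For example, suppose also that $m\ge1/\epsilon$. The complexity is then $\Theta(N\log k/\epsilon)$ on a star, and $\Theta\big(Nm\log\binom{\lceil1/\epsilon\rceil+k-1}{k-1}\big)$ on a chain rooted at one end.

**Remark 3.** A large constant ratio $\alpha$, such as 6, still requires $\Omega(hN\log k)$ bits on some tree of height at most $h$, provided that $m\ge8\alpha/c_0$. Let $\gamma=c_0/(8\alpha)$. Take a path of $\ell=\lceil\gamma h\rceil\le2\gamma m$ nodes starting at the root, and attach the other $b=m-\ell\ge m/2$ nodes to its end. Repeat the proof of Lemma 5 with $n=x=1$. Comparing the inputs with the block's clustering allows $v_{\max}=2N'\ell/m\le4\gamma N'$. Then (8) holds with $\epsilon'=\alpha$, and the rest of the proof gives cost $\Omega(hN\log k/\alpha)$.

Finally, we compare with $\Lambda$ on an arbitrary tree.

**Theorem 4.** *Let $0<\epsilon\le1/4$ and $N\ge C_0k\log(km)$. On every tree, every protocol with ratio $1+c_0\epsilon$ has cost*

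$$\Omega\big(N\Lambda(\lceil\epsilon m\rceil)/\log^2(1/\epsilon)\big).$$

*Proof.* Let $\Gamma$ be the cost, $b=\lceil\epsilon m\rceil$ and $L=\log(1/\epsilon)$. Lemma 5 applies with this $b$, and $m/b\le1/\epsilon$. Call $e$ *heavy* if $|V_e|\ge b$, and *light* otherwise.

*Heavy edges.* Put $e$ in class $i$ if $2^ib\le|V_e|<2^{i+1}b$. There are $O(L)$ classes. An edge of class $i$ cannot lie above two edges of class $i$ with disjoint subtrees. So the class consists of at most $m/b$ downward paths, whose top edges have disjoint subtrees.

Let the path lengths be $\ell_1\ge\ell_2\ge\cdots$. The subtrees of the first $n$ paths form an $(n,\ell_n,2^ib)$-system. Lemma 5 gives $\ell_n\varphi(2^i)=O(\Gamma/(nN))$. For any $W$, each edge of the class contributes at most $2\varphi(2^i)$ to the sum in Definition 4. Summing over $n\le m/b$ and over the classes, the heavy edges contribute $O(L^2\Gamma/N)$.

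*Light edges.* Let $\lambda_j$ be the number of light edges between node $j$ and the root, and number the nodes so that $\lambda_1\ge\cdots\ge\lambda_m$. Take $W=\{b,\dots,m\}$. The light edges contribute

$$\frac{\log k}b\sum_{j=b}^m\lambda_j\le\log k\sum_{n=1}^{\lfloor m/b\rfloor}\lambda_{nb}. \tag{9}$$

The subtrees below the topmost light edges are disjoint, and each has fewer than $b$ nodes. A node $j$ in one of them has level $\lambda_j$ there.

Fix $n$ with $\lambda_{nb}\ge1$, and call $j$ *deep* if $\lambda_j\ge\lambda_{nb}$. There are at least $nb$ deep nodes. Combine the subtrees greedily into arms, closing an arm once it has at least $b$ deep nodes. Each arm has fewer than $2b$ deep nodes, and fewer than $b$ are left over. So we obtain at least $n/2$ arms.

Lemma 5 with $x=1$ gives $\lambda_{nb}\log k=O(\Gamma/(nN))$. Hence (9) is $O(L\Gamma/N)$. Altogether, $\Lambda(b)=O(L^2\Gamma/N)$. □

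## 6. CONCLUSION

For fractional ensemble clustering with sufficiently many objects and sufficiently small $\epsilon$, we have determined the worst-case cost of a $(1+\epsilon)$-approximation over trees of given size and height. The protocol attaining it also preserves the ratio of any centralized algorithm up to a factor $1+\epsilon$. Three questions remain: closing the $\log^2(1/\epsilon)$ gap on individual trees, reducing the high degree of the additive polynomial in (1), and finding the corresponding bounds when memberships must be integral.

## APPENDIX

### A. PROOF OF LEMMA 7

Let $\kappa=k-1$ and $y=x/\kappa$. A histogram of size $x$ is determined by its first $\kappa$ entries. So it suffices to count the vectors in $\mathbb Z^{M\kappa}$ of squared norm at most $M\kappa y/320$.

For $\lambda>0$, put $\theta=\sum_{z\in\mathbb Z}e^{-\lambda z^2}$. Each such vector contributes at least $e^{-\lambda M\kappa y/320}$ to the expansion of $\theta^{M\kappa}$. Their number is therefore at most $e^{M\kappa A}$, where

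$$A=\ln\theta+\lambda y/320.$$

On the other hand,

$$2^{\varphi(x)}=\binom{x+\kappa}{\kappa}\ge\max\big\{(1+y)^\kappa,\ (1+1/y)^{\kappa y}\big\}.$$

It remains to choose $\lambda$ so that $A\le\frac34\max\{\ln(1+y),\,y\ln(1+1/y)\}$.

If $y\ge1$, take $\lambda=32/y$. Comparison with the Gaussian integral, followed by Cauchy–Schwarz, gives $\theta\le1+\sqrt{y/10}\le\sqrt{1.1(1+y)}$. Since $\frac14\ln2>0.15$,

$$A\le\tfrac12\ln(1+y)+0.15\le\tfrac34\ln(1+y).$$

If $y<1$, take $\lambda=5\ln(1+1/y)$. Then $e^{-\lambda}\le y/16$, and so $\theta\le1+2e^{-\lambda}/(1-e^{-\lambda})\le1+2y/15$. Since $\ln(1+1/y)\ge\ln2$,

$$A\le\frac{2y}{15}+\frac y{64}\ln(1+1/y)\le\tfrac34\,y\ln(1+1/y).\qquad\square$$
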